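\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\mle{{\mathrm{mle}}}
\def\bay{{\mathrm b}}
\def\hL{\widehat L}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On sharp thresholds for efficient estimation of functionals\\ in the Gaussian change-point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{0.87\textwidth}{\small
A Gaussian sequence of length $n$ with known noise level has one change in mean, of unknown size $\theta$ and position $\tau$. For smooth functionals that grow like a power of the jump, we describe all position-dependent thresholds on the signal-to-noise ratio above which the quadratic risk can be made as small as if $\tau$ were known. The description is non-asymptotic and is sharp up to a factor $1+\delta$ and an additive constant. To this precision, every such threshold is attained by an explicit Bayesian estimate. We also find the thresholds of the maximum likelihood estimate and, for the jump, the area and the energy, of the Bayesian estimate with flat priors. For the area $\theta\tau$ and $\tau=n^\alpha$, $0<\alpha<1$, they need a squared signal-to-noise ratio of $4\log(n/\tau)$ and $6\log(n/\tau)$, whereas $2\log(n/\tau)$ suffices. For $\tau$ of order $n$ and a known baseline the order is reversed, and the Bayesian estimate can be better by a factor close to $2\log\log n$.}
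\end{center}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
X_i=\nu+\theta\,\1\{i\le\tau\}+\eps\xi_i,\qquad i=1,\dots,n,\quad n\ge3,
\end{equation}
where the $\xi_i$ are independent standard normal, $\eps>0$ is known, and $\theta$ and $\tau$ are unknown. In {\it Model I} the baseline is $\nu=0$, $1\le\tau\le n$, and we put $I_\tau=\tau$. In {\it Model II} the baseline is unknown, $1\le\tau<n$, and $I_\tau=\tau(n-\tau)/n$. The signal-to-noise ratio (SNR) of the change is
$$
\mu=\theta\sqrt{I_\tau}/\eps .
$$
We estimate a smooth functional $L(\theta,\tau)$, such as the jump $\theta$, the area $\theta\tau$ or the energy $\theta^2\tau$, with the risk $R(\hL)=\E(\hL-L)^2$. In Model II the risk is maximized over $\nu$. The benchmark is the Cram\'er--Rao bound for known $\tau$,
$$
\sigma^2=\frac{\eps^2}{I_\tau}\Bigl(\frac{\partial L}{\partial\theta}\Bigr)^2 .
$$
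Our aim is to find the sets of parameters on which an estimate can be {\it efficient}, that is, can have $R(\hL)/\sigma^2$ close to one.

For the position of a fixed jump in small white noise, the efficiency of the maximum likelihood estimate (MLE) relative to the Bayesian one is $8\zeta(3)/13$; see Ibragimov and Hasminski \cite{IH} and Rubin and Song \cite{RS}. Enikeeva \cite{En} posed the same question for functionals. She showed that, for a fixed jump away from the endpoints, both estimates have to first order the risk that corresponds to known $\tau$. A recent result of this kind for jump regression is in \cite{GHH}. Her simulations for the area in Model~I, however, gave very different risks at small SNR, and the better estimate depended on $\tau$. She left open both the explanation and the non-asymptotic study of the risks.

Sharp SNR thresholds are known for other problems in model (\ref{model}). Verzelen, Fromont, Lerasle and Reynaud-Bouret \cite{VFLR} proved that the uniform detection threshold is $\mu^2=2\log\log n$, and that $\mu^2$ of order $\log\log(16n/I_\tau)$ suffices at a given position, both for detection and for localization with high probability. These results do not determine the quadratic risk of a functional. That risk is sensitive to rare events on which the change is placed at a wrong scale.

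Our problem is also one of adaptation to $\tau$. Lepski \cite{Lep} and Brown and Low \cite{BL} showed that adaptive estimation of a linear functional can cost a logarithmic factor; see also Golubev and Levit \cite{GL} and Cai and Low \cite{CL}. Here we ask where the cost can be avoided altogether.

The answer is as follows. Suppose that $L$ behaves like $g_\tau\mu^a$ with $a>0$, in the sense of Condition~L below. Choose $v>0$ and weights with $\sum_kw_k/I_k\le1$, and put
\begin{equation}\label{beta}
\beta_\tau=\sqrt{2\log\frac1{w_\tau}+2\log_+\frac{g_\tau^2}{v}}+\sqrt{2\log_+\frac{v}{g_\tau^2}} .
\end{equation}
For regularly behaved weights, an explicit Bayesian estimate is efficient as soon as $|\mu|$ is large and exceeds $(1+\delta)\beta_\tau$. Conversely, suppose that some estimate has risk at most a constant times $\sigma^2$ whenever $|\mu|\ge b(\tau)$. Then $(1+\delta)b+C$ lies above one of the curves (\ref{beta}). All constants are independent of $n$ and $\eps$. We then compute the thresholds of the two estimates studied in \cite{En}. For the area, each is infinitely better than the other on some part of the parameter set, and both can be improved.

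Section~2 contains the conditions and two lemmas on the likelihood ratio. The attainable thresholds are described in Section~3. Section~4 treats maximum likelihood and flat priors. In Section~5 we compare the estimates for particular functionals.

\section{Likelihood ratio process}

Let $\phi_k\in\mathbb R^n$ have coordinates $I_k^{-1/2}\1\{i\le k\}$ in Model I and $I_k^{-1/2}(\1\{i\le k\}-k/n)$ in Model~II. Put $s_k=\log k$ and $s_k=\log(k/(n-k))$, respectively. In both models $\langle\phi_j,\phi_k\rangle=e^{-|s_j-s_k|/2}$. Hence
$$
Z_k=\eps^{-1}\langle X,\phi_k\rangle=\mu e^{-|s_k-s_\tau|/2}+\zeta_k ,
$$
where the $\zeta_k$ are the values at the points $s_k$ of a stationary Ornstein--Uhlenbeck process with unit variance. The likelihood ratio of a change with SNR $x$ at position $k$, against no change, is $\exp(xZ_k-x^2/2)$. In Model II this is obtained after maximizing or integrating over $\nu$.

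The letters $c,C$ denote positive constants. They may depend on $a,K$ in the conditions below and on the auxiliary constants of a statement, such as $\delta$. They never depend on $n,\eps,\nu,\theta,\tau$, on $v$, or on the weights. The {\it distance} between positions $j$ and $k$ always means $|s_j-s_k|$. A positive sequence is {\it regular} if its logarithm is $C$-Lipschitz for this distance.

Since $s_{k+1}-s_k\asymp1/I_k\asymp1/I_{k+1}$, for every position $l$ we have
\begin{equation}\label{mass}
cr\le\sum_{k:\,|s_k-s_l|\le r}\frac1{I_k}\le C,\qquad 0<r\le1 .
\end{equation}
The nonempty sets $\{k:j\le s_k<j+1\}$, $j\in\mathbb Z$, are called {\it blocks}. For a regular sequence $F$ let $F_B$ be its value at a fixed point of the block $B$. By (\ref{mass}), $\sum_BF_B\asymp\sum_kF_k/I_k$. Moreover, for an integer $J\ge1$ any set $S$ of positions has a $J$-separated subset $S'$ with
\begin{equation}\label{select}
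\sum_{k\in S'}F_k\ge\frac cJ\sum_{k\in S}\frac{F_k}{I_k}.
\end{equation}
To see this, keep the best point of $S$ in each block and then the best residue class of blocks modulo $J+1$.

\medskip
\noindent{\bf Condition L}. We have $L(\theta,\tau)=g_\tau\ell_\tau(\mu)$ with $g_k>0$ and measurable $\ell_k$. For some $a>0$, $K\ge1$ and all $j,k$,
\begin{enumerate}[(a)]
\item $|\log g_j-\log g_k|\le K|s_j-s_k|$;
\item $\ell_k(0)=0$ and $|\ell_k(x)|\le K(1+|x|)^a$ for all $x$;
\item for $|x|\ge K$ the function $\ell_k$ is twice differentiable, and
\begin{gather*}
K^{-1}|x|^{a-1}\le|\ell_k'(x)|\le K|x|^{a-1},\qquad |\ell_k''(x)|\le K|x|^{a-2},\\
|\ell_j(x)-\ell_k(x)|\le K|x|^a|s_j-s_k| .
\end{gather*}
\end{enumerate}
For large $|\mu|$ this gives $|L|\asymp g_\tau|\mu|^a$ and $\sigma=g_\tau|\ell'_\tau(\mu)|\asymp g_\tau|\mu|^{a-1}$. The main examples are the {\it power functionals}
\begin{equation}\label{power}
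L=\theta^aI_\tau^{\gamma+a/2}\quad(a=1,2,\dots),\qquad L=|\theta|^aI_\tau^{\gamma+a/2}\quad(a>0),
\end{equation}
for which $g_k=\eps^aI_k^\gamma$. In Model I the jump, the energy and the area have $\gamma=-\frac12$, $0$ and $\frac12$. The position $\tau$ itself does not satisfy Condition~L.

All the estimates that we analyze have the form
$$
\hL=\sum_kp_kg_kh_k,\qquad p_k\ge0,\quad \sum_kp_k\le1 .
$$
They are built from a regular sequence $\pi$ in one of two ways.
\begin{enumerate}
\item[(M)] {\it Penalized maximum likelihood.} Here $h_k=\ell_k(Z_k)$, and $p$ is the unit mass at a maximizer of $\pi_ke^{Z_k^2/2}$. The maximum is denoted by $D$.
\item[(B)] {\it Posterior mean.} The improper prior has mass $\omega\ge0$ at $\mu=0$ and density $\pi_kI_k^{-1}\1\{|x|\ge\bar\beta_k\}$ at $(\mu,\tau)=(x,k)$, where $\bar\beta_k\ge0$. Thus
$$
m_k(t)=\pi_k\int_{|x|\ge\bar\beta_k}e^{xt-x^2/2}dx,\qquad D=\omega+\sum_k\frac{m_k(Z_k)}{I_k},\qquad p_k=\frac{m_k(Z_k)}{I_kD}.
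$$
The number $h_k$ is the mean of $\ell_k$ under $\mathcal N(Z_k,1)$ conditioned on $|x|\ge\bar\beta_k$.
\end{enumerate}
In case (M) we set $\bar\beta_k=0$. In both cases $|h_k|\le C(1+\bar\beta_k+|Z_k|)^a$. Condition L is preserved by $x\mapsto-x$, so in the proofs we take $\mu\ge0$.

Given $J$, call a block {\it far} if its number differs by more than $J$ from that of the block containing $\tau$. Let $U$ be the union of the other blocks. Write
$$
p(S)=\sum_{k\in S}p_k,\qquad t_B=\max_{k\in B}|Z_k|,\qquad y=\max_{|s_k-s_\tau|\le1}|\zeta_k| .
$$
We use the Gaussian concentration inequality \cite[Theorem 2.1.1]{AT}: if $M$ is the supremum of a bounded centered Gaussian process with variances at most $\varsigma^2$, then $\P(M>\E M+x)\le e^{-x^2/2\varsigma^2}$ for $x>0$.

\begin{lemma}\label{far}
For $0<\eta\le1/2$ there is $J=J(\eta)$ such that, for every $q\ge0$ and every far block,
$$
\E\,(1+t_B)^q\exp\{(1-\eta)(t_B^2+y^2)/2\}\le Ce^{\eta\mu^2}.
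$$
\end{lemma}
\noindent{\bf Proof}. Choose $J$ with $\rho=e^{-(J-1)/2}\le\eta/4$. The variable $M=(\max_B\zeta_k^2+y^2)^{1/2}$ is the supremum of $u\zeta_k+u'\zeta_l$ over $k\in B$, $|s_l-s_\tau|\le1$ and $u^2+u'^2=1$. The variances are at most $1+\rho$, and $\E M\le C$. Hence $\E(1+M)^qe^{(1-\eta/2)M^2/2}\le C$. It remains to note that $(t_B^2+y^2)^{1/2}\le M+\rho\mu$ and
$$
(1-\eta)(M+\rho\mu)^2\le(1-\eta/2)M^2+2\rho^2\mu^2/\eta .\eqno\blacksquare
$$

The next lemma shows that only far blocks can destroy efficiency.

\begin{lemma}\label{local}
Let Condition L hold and let $\hL$ be of type {\rm(M)} or {\rm(B)}. Suppose that, for some constants $J,c_0,C_0$, we have $\bar\beta_k\le(1-c_0)|\mu|$ on $U$ and
\begin{equation}\label{star}
\E(1-p(U))+\sum_{B\ {\rm far}}\frac{g_B^2}{g_\tau^2}\,\E\Bigl[p(B)\max_{k\in B}(1+\bar\beta_k+|Z_k|)^{2a}\Bigr]\le C_0e^{-c_0\mu^2}.
\end{equation}
If $|\mu|\ge C$, then
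\begin{equation}\label{eff}
|R(\hL)/\sigma^2-1|\le C|\mu|^{-1/2}.
\end{equation}
\end{lemma}
\noindent{\bf Proof}. Put $u_k=|s_k-s_\tau|$ and $u_*=\mu^{-3/2}$. For a small $c'=c'(J)$ let $E$ be the event
$$
|\zeta_\tau|\le\mu^{1/4},\qquad|\zeta_k-\zeta_\tau|\le c'\mu\max(u_k,u_*)\quad\text{for all }k\in U .
$$
The increments $\zeta_k-\zeta_\tau$ with $u_k\le u$ have variances at most $u$, and their largest modulus has mean at most $C\sqrt u$. Applying concentration with $u=2^iu_*$, $i\ge0$, we get $\P(E^c)\le Ce^{-c\sqrt\mu}$.

On $U$ we have $cu_k\le1-e^{-u_k/2}\le u_k/2$. So there is $C_1\ge1$ such that, on $E$ and for $k\in U$,
$$
Z_k\ge Z_\tau-\mu u_*\ \text{ if }u_k\le u_*,\qquad 0<Z_k\le Z_\tau-2\mu u_*\ \text{ if }u_k>C_1u_* .
$$
The values of $Z_k^2$ in these two ranges differ by at least $c\sqrt\mu$. In case (B) we always have $m_k(Z_k)\le\sqrt{2\pi}\,\pi_ke^{Z_k^2/2}$. In the first range $m_k(Z_k)$ is at least half of this bound, since $Z_k\ge\bar\beta_k$. By (\ref{mass}) and the regularity of $\pi$, in both cases
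$$
p\{k\in U:u_k>C_1u_*\}\le Cu_*^{-1}e^{-c\sqrt\mu}\quad\text{on }E .
$$

Now let $u_k\le C_1u_*$. On $E$ we have $Z_k=\mu+\zeta_\tau+O(\mu^{-1/2})$ and $Z_k-\bar\beta_k\ge c_0\mu/2$. Taylor's formula gives $h_k=\ell_k(Z_k)+O(\mu^{a-2})$. By Condition L,
$$
g_kh_k=L^*+O(\sigma\mu^{-1/2}),\qquad\text{where }L^*=L+g_\tau\ell_\tau'(\mu)\zeta_\tau .
$$
Write
$$
\hL-L^*=\sum_{k\in U}p_k(g_kh_k-L^*)+\sum_{k\notin U}p_kg_kh_k-(1-p(U))L^* .
$$
The first term is $O(\sigma\mu^{-1/2})$ on $E$. Its fourth moment is at most $Cg_\tau^4\mu^{4a}$, so its part on $E^c$ is negligible. The other two terms have mean squares at most $Cg_\tau^2e^{-c\mu^2}$, by (\ref{star}) and the inequalities of Jensen and Cauchy--Schwarz. Since $\E(L^*-L)^2=\sigma^2$, we obtain (\ref{eff}).\hfill$\blacksquare$

\section{Thresholds for efficient estimation of $L$}

Let $\mathcal W$ be the set of sequences $w$ such that
$$
0<w_k\le1,\qquad\sum_kw_k/I_k\le1,\qquad|\log w_j-\log w_k|\le|s_j-s_k| .
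$$
For $w\in\mathcal W$ and $v>0$ the curve (\ref{beta}) is $\beta_k=z_k+d_k$, where $z_k,d_k\ge0$ and
$$
z_k^2=2\log(1/w_k)+2\log_+(g_k^2/v),\qquad d_k^2=2\log_+(v/g_k^2).
$$
One may think of $v$ as the mean square of the estimate when there is no change. The level $z_k$ keeps the cost of false alarms below $v$. The margin $d_k$ makes a miss so rare that its cost $v$ is acceptable at a position where $g_k^2$ is much smaller than $v$.

Given $\delta\in(0,1/2]$, put $q_k=z_k^2+d_k^2$ and
\begin{equation}\label{prior}
\bar z_k=\sqrt{z_k^2+\delta^2q_k/16},\qquad\bar\beta_k=\bar z_k+d_k,\qquad
\pi_k=e^{(d_k^2-\bar z_k^2)/2}=\frac{vw_k}{g_k^2}\,e^{-\delta^2q_k/32}.
\end{equation}
Let $\hL_{w,v}$ be the Bayesian estimate (B) with these values and $\omega=1$. Its prior has an atom at zero surrounded by a gap. Alternatives that vanish near the null are called non-local priors by Johnson and Rossell \cite{JR}. The weights $w$ play the same part as in model selection \cite{BM}.

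\begin{theorem}\label{main}
Let Condition L hold in Model I or II, and let $0<\delta\le1/2$.
\begin{enumerate}[\rm(i)]
\item For all $w\in\mathcal W$ and $v>0$, the estimate $\hL_{w,v}$ satisfies {\rm(\ref{eff})} whenever $|\mu|\ge(1+\delta)\beta_\tau+C$. The constants depend only on $a,K,\delta$.
\item Let $b(\tau)\in[0,\infty]$ be arbitrary. Suppose that some estimate satisfies $R(\hL)\le A\sigma^2$ for all $\tau$ and all $|\mu|\ge\max(b(\tau),K)$. Then there are $w\in\mathcal W$ and $v>0$ such that
$$
\beta_\tau\le(1+\delta)b(\tau)+C\quad\text{for all }\tau ,
$$
where $C$ depends only on $a,K,\delta,A$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of (i)}. We check the assumptions of Lemma \ref{local}. A small $\eta=\eta(\delta)\le\delta^2/64$ is chosen at the end, and $J$ is taken from Lemma \ref{far}. The sequences $\bar z_k^2$, $d_k^2$ and $q_k$ are Lipschitz, so $\pi$ is regular and $|\bar\beta_k-\bar\beta_\tau|\le C$ on $U$. Also $\bar\beta_\tau\le(1+\delta/4)\beta_\tau$. For large $\mu$ it follows that $\bar\beta_k\le(1-\delta/4)\mu$ on $U$.

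Define
$$
\psi_k(t)=\int_{\bar z_k}^t\max(\bar\beta_k,x)\,dx=\tfrac12\bigl[d_k^2+t^2-\bar z_k^2-(\bar\beta_k-t)_+^2\bigr].
$$
The substitution $|x|=\bar\beta_k+u$ in the definition of $m_k$ gives
$$
\frac{c}{1+\bar\beta_k}\,e^{\psi_k(|t|)}\le m_k(t)\le Ce^{\psi_k(|t|)} .
$$

{\it The denominator.} Considering separately $t\le\bar z_k$, $\bar z_k\le t\le\bar\beta_k$ and $t\ge\bar\beta_k$, we see that
$$
2\psi_k(t)_+\ge d_k^2-(\bar\beta_k-t)_+^2+(t-\bar\beta_k)_+^2 .
$$
Consequently, for $x\ge\bar\beta_k$ and all real $t$,
$$
2\psi_k(t)_++(x-t)^2\ge d_k^2+(x-\bar\beta_k)^2/2 .
$$
Take $t=Z_k$ and $x=\E Z_k$, where $|s_k-s_\tau|\le\delta/4$. Then $x-\bar\beta_k\ge\delta\mu/8$ and $|x-t|\le y$. This bounds $1+m_k(Z_k)$ from below. Summing over these $k$ with the weights $1/I_k$ and using (\ref{mass}), we find
\begin{equation}\label{D}
D\ge c\exp\{d_\tau^2/2+c_1\mu^2-y^2/2\},\qquad c_1=\delta^2/300 .
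\end{equation}

{\it The sum in {\rm(\ref{star})}.} Since $p(B)\le1$,
\begin{equation}\label{pB}
p(B)\le C\bigl(\pi_Be^{t_B^2/2}/D\bigr)^{1-\eta}.
\end{equation}
By (\ref{prior}) and $\bar z_B^2\le2q_B$, we have $g_B^2\pi_B^{1-\eta}\le vw_Be^{-\delta^2q_B/64}$. The last factor absorbs $\max_B(1+\bar\beta_k)^{2a}$. Further, $d_\tau\le\mu$ gives $ve^{-(1-\eta)d_\tau^2/2}\le g_\tau^2e^{\eta\mu^2/2}$. By (\ref{D}) and Lemma~\ref{far}, the sum in (\ref{star}) is at most
$$
Ce^{(2\eta-c_1/2)\mu^2}\sum_Bw_B\le Ce^{(2\eta-c_1/2)\mu^2}.
$$

{\it The mass outside $U$.} For $t\ge\bar z_k$ we have $\psi_k(t)\le(5/\delta)(t^2-\bar z_k^2)/2$, because $\bar\beta_k\le5\bar z_k/\delta$. For $0\le t\le\bar z_k$ we have $\psi_k(t)\le(t^2-\bar z_k^2)/2\le0$. As $D\ge1$ and $(1-\eta)\bar z_k^2\ge z_k^2$, in both cases
$$
\min(1,e^{\psi_k(t)}/D)\le D^{-\delta/10}e^{(1-\eta)(t^2-\bar z_k^2)/2}\le w_kD^{-\delta/10}e^{(1-\eta)t^2/2}.
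$$
Hence $p(B)\le Cw_BD^{-\delta/10}e^{(1-\eta)t_B^2/2}$. The posterior mass of the atom is $1/D\le D^{-\delta/10}$, and $\E e^{\delta y^2/20}\le C$. By (\ref{D}) and Lemma \ref{far},
$$
\E(1-p(U))\le Ce^{(\eta-\delta c_1/10)\mu^2}.
$$
The choice $\eta=\delta c_1/20$ gives (\ref{star}).\hfill$\blacksquare$

\medskip
The proof of the converse combines the change of measure behind the inequality of Brown and Low \cite{BL} with mixtures of orthogonal alternatives, as used in testing \cite{IS}.

\medskip
\noindent{\bf Proof of (ii)}. We may assume that $b$ takes a finite value. Put $\eta=\delta/7$ and choose an integer $J$ with $1+2\sum_{i\ge1}e^{-iJ/2}\le(1+\eta)^2$.

{\it Step 1: classes of positions.} In each block on which $b$ takes a finite value, choose a representative $k$ that minimizes $b$. Put $b_k=\lceil b(k)\rceil+b_0$, where $b_0$ is a large integer depending only on $a,K,\delta,A$. Let $x_i=(1+i\eta/30)b_k$, $i=0,\dots,29$. By Condition L(c), the thirty numbers $\ell_k(x_i)$ are at distance at least $c_2b_k^a$ from each other and from zero, with $c_2$ independent of $b_0$.

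Put two representatives in one class if they have the same value $b=b_k$, the same $G=e^{\lfloor\log g_k\rfloor}$, the same block number modulo $J+1$, and the same integer parts of the thirty numbers $10g_k\ell_k(x_i)/(c_2Gb^a)$. Each class is $J$-separated, and at most $C$ classes have a given pair $(b,G)$.

At the points $(x_i,k)$ we have $\sigma\le CGb^{a-1}$. By Chebyshev's inequality, for large $b_0$ each class has disjoint intervals $\Delta_0,\dots,\Delta_{29}$, all outside $[-G,G]$, such that
\begin{equation}\label{cheb}
\P_{\mu=x_i,\,\tau=k}(\hL\in\Delta_i)\ge0.9\quad\text{for every }k\text{ in the class}.
\end{equation}

{\it Step 2: independent coordinates.} In Model II choose $\nu$ so that the means of the $X_i$ sum to zero. Then $X/\eps=\mu\phi_\tau+\xi$ in both models. Let $S$ be a $J$-separated set, and consider independent observations
$$
Y_k\sim\mathcal N\bigl((1+\eta)\mu\1\{k=\tau\},1\bigr),\qquad k\in S .
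$$
The Gram matrix of $(\phi_k)_{k\in S}$ has norm at most $(1+\eta)^2$. So the covariance of $(1+\eta)^{-1}\sum_SY_k\phi_k$ is at most the identity. Adding independent Gaussian noise to this vector reproduces the law of $X/\eps$ for all $\mu$ and all $\tau\in S$. We may therefore regard $\hL$ as a randomized estimate based on $Y$.

For a class of size $N$ contained in $S$, put $\varkappa=\sqrt{2\log N}$ and
$$
\Lambda_u=\frac1N\sum_{k\text{ in the class}}e^{uY_k-u^2/2}.
$$
This is the density, with respect to pure noise $\Q_0$, of the law $\Q_u$ under which $\tau$ is uniform on the class and $\mu=u/(1+\eta)$. Under $\Q_u$ the term with $k=\tau$ equals $e^{(u^2-\varkappa^2)/2+u\xi'}$ with standard normal $\xi'$. The sum of the other terms has mean at most one. Thus
\begin{equation}\label{up}
\Q_u\bigl(\Lambda_u\le21\exp\{((u+2)^2-\varkappa^2)_+/2\}\bigr)\ge0.9 .
\end{equation}
If the coordinates of the class are pure noise, their maximum exceeds $\varkappa-C$ with probability at least $0.9$, for an absolute $C$. On this event
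\begin{equation}\label{low}
\Lambda_u\ge\exp\{-(u-\varkappa)^2/2-Cu\}.
\end{equation}

{\it Step 3: the size of a class.} We claim that $\varkappa\le(1+3\eta)b$. Otherwise $\varkappa\ge u+2$ for each $u=(1+\eta)x_i$. Then (\ref{cheb}) and (\ref{up}) give $\Q_0(\hL\in\Delta_i)\ge0.8/21>1/30$ for thirty disjoint intervals, which is impossible.

{\it Step 4: two classes.} Put $H=(1+6\eta)b$. Mark the quantities of a second class by primes. We claim that
\begin{equation}\label{pair}
\log G'^2-\tfrac12(H'^2-\varkappa'^2)\le\log G^2+\tfrac12(H-\varkappa)^2 .
\end{equation}
By Step 3, $H'\ge\varkappa'$ and $H-\varkappa\ge3\eta b_0$. This proves (\ref{pair}) if $\log(G'/G)\le KJ+1$.

Otherwise the two classes are at distance more than $J$, by Condition L(a), and we take their union as $S$. Let $u=(1+\eta)b$ and $u'=(1+\eta)b'$. Under $\Q'_{u'}$ the coordinates of the first class are pure noise. With probability at least $0.7$ we then have $|\hL|\ge G'$, the bound in (\ref{up}) for $\Lambda'_{u'}$, and (\ref{low}) for $\Lambda_u$. Therefore
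$$
CG^2b^{2a}\ge\int\hL^2d\Q_u=\int\hL^2\frac{\Lambda_u}{\Lambda'_{u'}}\,d\Q'_{u'}
\ge cG'^2\exp\Bigl\{-\frac{(u-\varkappa)^2}2-Cu-\frac{H'^2-\varkappa'^2}2\Bigr\}.
$$
Step 3 gives $|u-\varkappa|\le H-\varkappa-\eta b$, and so $(u-\varkappa)^2\le(H-\varkappa)^2-\eta^2b^2$. For large $b_0$ the term $\eta^2b^2/2$ exceeds $Cu+\log(Cb^{2a})$. This proves (\ref{pair}).

{\it Step 5: the choice of $v$ and $w$.} Let $\log v$ be the maximum of the left side of (\ref{pair}) over all classes. For every class,
$$
\varkappa^2+2\log(G^2/v)\le H^2,\qquad2\log(v/G^2)\le(H-\varkappa)^2 .
$$
Since $\varkappa\le H$, it follows that
\begin{equation}\label{classbound}
\sqrt{\varkappa^2+2\log_+(G^2/v)}+\sqrt{2\log_+(v/G^2)}\le H .
\end{equation}
In particular $|\log(G^2/v)|\le H^2/2$, so at most $Cb^2$ classes have a given $b$.

Give each representative $k$ the weight $\omega_k=c_3/(Nb^4)$, with $N$ and $b$ those of its class. The total weight is at most $Cc_3$. For small $c_3$ the sequence $w_l=\max_k\omega_ke^{-|s_l-s_k|}$ belongs to $\mathcal W$, by (\ref{mass}). If $\tau$ lies in the block of the representative $k$, then (\ref{classbound}) gives
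$$
\beta_\tau\le H+\sqrt{8\log b_k}+C\le(1+7\eta)b(\tau)+C .
$$
On the remaining blocks $b=\infty$.\hfill$\blacksquare$

\begin{remark}
To the precision of Theorem \ref{main}, attaining $\sigma^2$ within a constant factor requires the same SNR as attaining it within a factor close to one.
\end{remark}

For power functionals with $\gamma\ne0$ only one free parameter is left.

\begin{corollary}\label{vee}
Let $L$ be of the form {\rm(\ref{power})} with $\gamma\ne0$, and for $I_*>0$ put
$$
\beta^*_\tau=\sqrt{4\,|\gamma\log(I_\tau/I_*)|}.
$$
For every $I_*$ and $\delta\in(0,1/2]$ some Bayesian estimate satisfies {\rm(\ref{eff})} whenever $|\mu|\ge(1+\delta)\beta_\tau^*+C$. Conversely, under the assumption of Theorem {\rm\ref{main}(ii)}, $\beta^*\le(1+\delta)b+C$ for some $I_*$. The constants may depend on $\gamma$.
\end{corollary}
\noindent{\bf Proof}. Write $v=\eps^{2a}I_*^{2\gamma}$. Then $\beta^*_k\le\beta_k\le\beta^*_k+\sqrt{2\log(1/w_k)}$ for every $w$. The first inequality gives the converse. For the direct part take $w_k=c\,e^{-\eta|\log(I_k/I_*)|}$ with small $\eta$, and apply Theorem \ref{main}(i) with $\delta/2$. These weights belong to $\mathcal W$ for small $c$, because $|\log I_j-\log I_k|\le|s_j-s_k|$ and at most $4x$ positions have $I_k\le x$.\hfill$\blacksquare$

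\section{Maximum likelihood and flat priors}

\subsection{Overview}

The Bayesian treatment of (\ref{model}) goes back to Chernoff and Zacks \cite{CZ}, and the MLE to Hinkley \cite{Hi}. When there is no change, $\max_kZ_k^2$ is about $2\log\log n$ by the theorem of Darling and Erd\H os \cite{DE}. Accordingly, the classical limit theory for the MLE of $\tau$ assumes $\mu^2/\log\log n\to\infty$; see \cite{CH}. Golubev and Spokoiny \cite{GS} studied non-asymptotic deviation bounds in Model~I, and \cite{VFLR} used a penalty that favors central positions.

We treat such rules together. Let $\pi_k>0$ satisfy
$$
\sum_k\pi_k/I_k=1,\qquad|\log\pi_j-\log\pi_k|\le K|s_j-s_k| .
$$
In this section $\hL$ is either the estimate (M), or the estimate (B) with $\omega=0$ and $\bar\beta\equiv0$. The MLE $\hL_\mle$ is (M) with constant $\pi$. The Bayesian estimate $\hL_\bay$ of \cite{En} has a flat prior on $\theta$ and a uniform prior on $\tau$. It is (B) with $\pi_k\propto\sqrt{I_k}$.

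For the true position $\tau$ put
$$
V=\sum_k\frac{\pi_kg_k^2}{I_k},\qquad z=\sqrt{2\log_+(1/\pi_\tau)},\qquad d=\sqrt{2\log_+(V/g_\tau^2)},
$$
\begin{equation}\label{T}
T=\begin{cases}z+d,&d\le z,\\ \sqrt{2(z^2+d^2)},&d\ge z.\end{cases}
\end{equation}
The following condition limits the influence of positions with extremely small weight.

\medskip
\noindent{\bf Condition W}. $\displaystyle\sum_k\pi_k^{1-1/K}(1+g_k^2/V)/I_k\le Ke^{KT^2}$.
\medskip

For $\hL_\mle$ the sum is at most $2e^{z^2/2}$, so the condition holds for every functional when $K\ge2$.

For $\hL_\bay$ it holds, with $K$ depending on $\gamma$, for all power functionals with $\gamma\ne-1/4$. Indeed, take $\eps=1$ and note that $\pi_k\asymp\sqrt{I_k/n}$. If $\gamma>-1/4$, then $V\asymp n^{2\gamma}$ and the sum is bounded for large $K$. If $\gamma<-1/4$, then $V\asymp n^{-1/2}$ and the sum is at most $C\sqrt n$. In this case $z^2\ge\log(n/I_\tau)-C$ and $z^2+d^2\ge(4|\gamma|-1)\log I_\tau-C$, so that $T^2\ge c\log n-C$.

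\subsection{Thresholds of the two estimates}

\begin{theorem}\label{flat}
Let Conditions L and W hold in Model I or II, and let $0<\delta\le1/2$. Both estimates $\hL$ of this section have the following properties, with constants depending only on $a,K,\delta$.
\begin{enumerate}[\rm(i)]
\item If $|\mu|\ge(1+\delta)T+C$, then {\rm(\ref{eff})} holds.
\item If $T\ge C$ and $z\le|\mu|\le(1-\delta)T$, then $R(\hL)\ge e^{cT^2}g_\tau^2$.
\item If $T\ge C$ and $z>(1-\delta)T$, then $R(\hL)\ge cT^2\sigma^2$ for some $\mu\in[(1-\delta)z,z]$.
\end{enumerate}
\end{theorem}

Thus $T$ is the sharp threshold of efficiency. It depends on the weights $\pi$, and it is the same whether the likelihood is maximized or averaged.

We first record two consequences of Condition W. By Jensen's inequality, for $0<\eta\le1/K$,
\begin{equation}\label{W}
\sum_B\pi_B^{1-\eta}(1+g_B^2/V)\le Ce^{K^2\eta T^2}.
\end{equation}
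By Markov's inequality there is $C_2$ such that, for $m\ge\max(T,1)$, the set
$$
S_m=\{k:\pi_k\ge e^{-C_2m^2}\}
$$
carries at least $3/4$ of each of the sums $\sum\pi_k/I_k$ and $\sum\pi_kg_k^2/I_k$.

\begin{lemma}\label{floor}
Under Condition W, for $\eta>0$, $m\ge\max(T,1)$ and every $\mu$,
$$
\P(D<e^{-\eta m^2})\le\exp(-ce^{\eta m^2/2}).
$$
\end{lemma}
\noindent{\bf Proof}. In case (B), $D\ge1$. In case (M) use (\ref{select}) to choose a $J'$-separated set $S\subset S_m$ with $\sum_S\pi_k\ge c/J'$. The event requires $Z_k^2<x_k:=2\log(1/\pi_k)-2\eta m^2$ for all $k\in S$, so we may assume that all $x_k>0$. Given its predecessors in $S$, the variable $Z_k$ is normal with variance at least $1-e^{-J'}$. Also $x_k\le2C_2m^2$. Whatever its conditional mean, the conditional probability of $Z_k^2\ge x_k$ is at least
$$
cm^{-1}\exp\{-x_k/2-2C_2e^{-J'}m^2\}\ge c\pi_ke^{\eta m^2/2}
$$
for a large constant $J'$. Multiplying the complementary probabilities proves the lemma.\hfill$\blacksquare$

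\medskip
The proof of the theorem uses the function
$$
F(x)=\min_t\{(x-t)^2+(t^2-z^2)_+\}=\begin{cases}(x-z)_+^2,&0\le x\le2z,\\ x^2/2-z^2,&x\ge2z.\end{cases}
$$
This is twice the classical error exponent for orthogonal signals. The fractional power in (\ref{pB}) also comes from that theory; see Gallager \cite{Ga}. For $x\ge z$ the minimum is attained at $t=\max(z,x/2)$. We have $F(T)=d^2$ and $0\le F'(x)\le2x$. Moreover,
\begin{equation}\label{convex}
F(x')-F(x)\ge(x'-x)^2/2,\qquad z\le x\le x' .
\end{equation}

\noindent{\bf Proof of (i)}. Let $\eta$ be small, and let $\Omega=\{D\ge e^{-\eta\mu^2}\}$. Put $t=((1-\eta)\mu-y)_+$. The positions within distance $\eta$ of $\tau$ give $D\ge ce^{(t^2-z^2)/2}$. Since $y\ge|(1-\eta)\mu-t|$, on $\Omega$ we obtain
$$
2\log D+y^2\ge F((1-\eta)\mu)-2\eta\mu^2-C\ge d^2+(\delta^2/8-4\eta)\mu^2-C .
$$
Here we used (\ref{convex}) and $\mu-T\ge\delta\mu/2$. Thus (\ref{D}) holds on $\Omega$, with $d$ in place of $d_\tau$.

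Inequality (\ref{pB}) is true for both types, and $1+g_B^2/g_\tau^2\le e^{d^2/2}(1+g_B^2/V)$. Lemma \ref{far} and (\ref{W}) now give
$$
\sum_{B\ {\rm far}}(1+g_B^2/g_\tau^2)\,\E\,\1_\Omega\,p(B)(1+t_B)^{2a}\le C\exp\{((K^2+2)\eta-c_1/2)\mu^2\}.
$$

The event $\Omega^c$ occurs only in case (M), where $D\ge\pi_\tau\ge e^{-\mu^2/2}$. On it we use (\ref{pB}) with the exponent $1-2\eta$, and then H\"older's inequality with the exponent $(1-\eta)/(1-2\eta)$. By Lemma \ref{far} and (\ref{W}), the corresponding sum is at most $Ce^{C\mu^2}\P(\Omega^c)^\eta$. This is at most $Ce^{-\mu^2}$ by Lemma \ref{floor} with $m=\mu$. So (\ref{star}) holds, and Lemma \ref{local} applies.\hfill$\blacksquare$

\medskip
In the next two proofs, $o(\cdot)$ refers to $T\to\infty$ and is uniform in all other quantities. The {\it window} of a position is the set of positions within distance $4\log T$ of it. With probability $1-o(1)$ we have $|\zeta_k|\le\sqrt T$ throughout a given window. Inside a window, $\pi$ and $g$ vary by a factor of at most $T^C$. Put $e_k=\pi_ke^{Z_k^2/2}$.

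\medskip
\noindent{\bf Proof of (ii)}. From $z\le(1-\delta)T$ and (\ref{T}) we get $d\ge\delta T$, and hence $V=g_\tau^2e^{d^2/2}$. The positions in $S_T$ with $g_k^2\ge V/2$ contribute at least $V/4$ to $V$. By (\ref{select}) they contain a $3$-separated set $S$ with $\sum_S\pi_lg_l^2\ge cV$. Each $l\in S$ is at distance at least $cT^2$ from $\tau$, by Condition L(a).

Let $t=\max(z,\mu/2)$. For $l\in S$ define $x_l>0$ by
$$
x_l^2=2\log(1/\pi_l)+t^2-z^2+\delta^2T^2/4 .
$$
Then $x_l\asymp T$, since $e^{-C_2T^2}\le\pi_l\le C$. Let $\P_l$ be the law obtained by replacing the signal $\mu\phi_\tau$ with $t\phi_\tau+x_l\phi_l$. By Condition L(c) there is a constant $r\in(0,1]$ such that, for large $x$, all $\ell_k(x)$ with $|s_k-s_l|\le r$ have one sign. Consider the disjoint events
$$
E_l=\bigl\{p\{k:|s_k-s_l|\le r\}>1/2,\ |\hL|\ge g_l\bigr\}.
$$

We show that $\P_l(E_l)=1-o(1)$. Put $\Xi=e^{(t^2-z^2)/2}\ge1$. The following statements hold with $\P_l$-probability $1-o(1)$.
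\begin{itemize}
\item The positions within distance $1/T$ of $l$ give $D\ge\Xi\,e^{(\delta^2/8-o(1))T^2}$.
\item In the window of $\tau$ we have $e_k\le\Xi\,e^{o(T^2)}$.
\item In the window of $l$, at distance more than $r$ from $l$, the mean of $Z_k$ is at most $e^{-r/2}x_l+o(1)$. There $e_k\le De^{-cT^2}$.
\item Let $\Sigma$ be the sum, over blocks, of the maximum of $e_k(1+g_k/\sqrt V)(1+|Z_k|)^a$ over the positions outside both windows. The means of these $Z_k$ are bounded. Subadditivity of $x^{1-\eta}$, concentration and (\ref{W}) give $\E_l\Sigma^{1-\eta}\le Ce^{K^2\eta T^2}$. Taking $\eta$ small, we get $\Sigma\le e^{\delta^2T^2/16}$.
\end{itemize}
Together they imply
$$
\sum_{|s_k-s_l|>r}p_k(1+g_k|h_k|/g_l)=o(1).
$$
For $|s_k-s_l|\le r$ we have $Z_k\asymp T$, so the $h_k$ have one sign and $|h_k|\ge cT^a$. Hence $E_l$ occurs.

Under $\P_l$ we have $\log(d\P/d\P_l)=-\Delta^2/2+\Delta\xi'$, where $\xi'$ is standard normal and
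$$
\Delta^2=\|(\mu-t)\phi_\tau-x_l\phi_l\|^2\le F(\mu)+2\log(1/\pi_l)+\delta^2T^2/4 .
$$
By (\ref{convex}), $F(\mu)\le d^2-\delta^2T^2/2$. Restricting to $\xi'\ge-1$, we find
$$
\P(E_l)\ge ce^{-\Delta^2/2-\Delta}\ge c\pi_l\exp\{-d^2/2+\delta^2T^2/8-CT\}.
$$
Therefore
$$
\E\hL^2\ge\sum_{l\in S}g_l^2\,\P(E_l)\ge cg_\tau^2e^{\delta^2T^2/8-CT}.
$$
Since $L^2\le Cg_\tau^2T^{2a}$, the statement follows.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of (iii)}. Here $T/2\le z\le T$. Take $\mu_1=(1-\delta)z$ and $\mu_2=(1-\delta/2)z$. For either value, with probability $1-o(1)$, we have $e_k\le e^{-cT^2}$ in the window of $\tau$. Lemma~\ref{floor}, with $m=T$ and small $\eta$, shows that the $p$-mass of this window is then at most $e^{-cT^2}$, again with probability $1-o(1)$. Let $\widetilde L$ be the same rule computed from the positions outside the window only. With probability $1-o(1)$,
$$
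\hL=(1+o(1))\widetilde L+o(g_\tau).
$$

By the Markov property, the projection of $\phi_\tau$ on the span of the $\phi_k$ outside the window involves only the nearest such position on each side. Its norm is at most $CT^{-2}$. So the laws of $\widetilde L$ under $\mu_1$ and $\mu_2$ differ by $O(1/T)$ in total variation. The two values of $L$ are of order $g_\tau T^a$ and differ by at least $cg_\tau T^a$. For one of them, $|\hL-L|\ge cg_\tau T^a$ with probability at least $1/3$. Since $\sigma\asymp g_\tau T^{a-1}$, the proof is complete.\hfill$\blacksquare$

\section{Relative efficiency of the estimates}

We now consider Model I with $n\to\infty$. Formula (\ref{T}) gives the following leading terms of $T^2$, where $0<\alpha<1$ is fixed.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{$\tau\asymp n$}&\multicolumn{2}{c}{$\tau=\lfloor n^\alpha\rfloor$}\\
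&$\hL_\mle$&$\hL_\bay$&$\hL_\mle$&$\hL_\bay$\\\hline
area $\theta\tau$&$2\log\log n$&$O(1)$&$4(1-\alpha)\log n$&$6(1-\alpha)\log n$\\
energy $\theta^2\tau$&$2\log\log n$&$O(1)$&$2\log\log n$&$(1-\alpha)\log n$\\
jump $\theta$&$4\log n$&$2\log n$&$4\alpha\log n$&$\chi(\alpha)\log n$
\end{tabular}
\end{center}
Here $\chi(\alpha)=(\sqrt{1-\alpha}+\sqrt{(2\alpha-1)_+})^2$ for $\alpha\le2/3$, and $\chi(\alpha)=2\alpha$ for $\alpha\ge2/3$.

The quantity simulated in \cite{En} is the ratio $\tilde\kappa=R(\hL_\bay)/R(\hL_\mle)$ for the area.

\begin{corollary}\label{area}
Let $L=\theta\tau$ in Model I, and let $n\to\infty$ and $|\mu|\to\infty$.
\begin{enumerate}[\rm(i)]
\item Let $\liminf\tau/n>0$. If $\limsup\mu^2/\log\log n<2$, then $\tilde\kappa\sim\mu^{-2}$. If $\liminf\mu^2/\log\log n>2$, then $\tilde\kappa\to1$.
\item Let $\tau=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $\mu^2/\log(n/\tau)\to\varrho$. If $\varrho>6$, then $\tilde\kappa\to1$. If $4<\varrho<6$, then $\tilde\kappa$ grows at least as a positive power of $n$. If $2<\varrho<4$, both risks exceed $\sigma^2$ by at least a positive power of $n$, while a suitable estimate $\hL_{w,v}$ has risk $(1+o(1))\sigma^2$.
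\end{enumerate}
\end{corollary}
\noindent{\bf Proof}. All statements except the first follow from the table, Theorem \ref{flat}(i),(ii), and Corollary~\ref{vee} with $I_*=n$. For $\hL_\bay$ we have $z^2=\log(n/\tau)+O(1)$, so that $z\le|\mu|$ when $\varrho>2$.

For the first statement, Theorem \ref{flat}(i) gives $R(\hL_\bay)\sim\sigma^2=L^2/\mu^2$. Let $\widehat\tau$ be the MLE of $\tau$. Lemma \ref{floor} shows that $\max_kZ_k^2\ge(2-o_\P(1))\log\log n$. On the other hand, $\max_{k\ge\eta n}|Z_k|\le|\mu|+O_\P(1)$ for each $\eta>0$. Hence $\widehat\tau/n\to0$ in probability. Now
$$
\hL_\mle=\theta\min(\widehat\tau,\tau)+\eps\sum_{i\le\widehat\tau}\xi_i .
$$
By Doob's inequality the last term has mean square at most $4n\eps^2=o(L^2)$. The first term has mean square $o(L^2)$ by bounded convergence. So $R(\hL_\mle)\sim L^2$.\hfill$\blacksquare$

\medskip
We draw three conclusions.
\begin{enumerate}
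\item[(a)] {\bf Changes at $\tau\asymp n$.} The MLE acts as if $\log\tau$ were uniformly distributed. At small SNR it places the change near the start of the sequence and loses the whole area. The Bayesian estimate stays efficient, and its advantage reaches $(2-\delta)\log\log n$ for any fixed $\delta\in(0,2)$. For the jump, however, both estimates need $\mu^2$ of order $\log n$, although by Corollary \ref{vee} any $|\mu|\to\infty$ is enough.
\item[(b)] {\bf Early changes.} Flat priors give too little weight to small $\tau$, and for the area the MLE can then be better by a power of $n$. Thus neither estimate dominates the other.
\item[(c)] {\bf The choice of the prior.} For the area, the threshold $\mu^2=2\log(n/\tau)$ is attainable at all positions at once, and it vanishes at $\tau=n$. No choice of $\pi$ covered by Theorem~\ref{flat} achieves this. Indeed, a bounded threshold at $\tau=n$ forces $\pi_n\ge c$, hence $V\ge cg_n^2$, and then $T^2\ge2d^2\ge4\log(n/\tau)-C$. The prior (\ref{prior}), with its atom and gap, removes this factor of two.
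\end{enumerate}
Our constants are not optimized, and we make no numerical claim for samples as short as the $n=20$ used in \cite{En}. The behavior of the risk inside the transition zone $|\mu|=(1+o(1))T$ remains open.

\end{document}
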